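# Co-clustering with a Fixed Number of Clusters: NP-Hardness and the Optimal Accuracy Exponent under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract:** In $(k,\ell)$-co-clustering, the rows of a matrix are split into $k$ groups and the columns into $\ell$ groups, so that the matrix is close to block-constant in the entrywise $\ell_p$ norm. Anagnostopoulos, Dasgupta, and Kumar gave constant-factor approximations and conjectured that the problem is NP-hard already for $k=\ell=2$. We prove the conjecture for all fixed $k,\ell\ge2$ and every fixed rational $p\ge1$.

For the same parameters we determine the cost of accuracy. Let
$$\gamma(p)=\frac2p\quad(1\le p\le2),\qquad\qquad \gamma(p)=p-\frac{p}{2p-2}\quad(p\ge2).$$
On inputs of length $N$, a $(1+\varepsilon)$-approximation can be found in time $N^{O(\varepsilon^{-\gamma(p)})}$. Under the Exponential Time Hypothesis (ETH), no smaller constant can replace $\gamma(p)$.

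**Key words and phrases:** co-clustering, biclustering, approximation schemes, Exponential Time Hypothesis

## 1 Introduction

Co-clustering summarizes a data matrix by a small table. The rows are divided into $k$ clusters and the columns into $\ell$ clusters, and each of the $k\ell$ blocks is represented by one number. The aim is to minimize the entrywise $\ell_p$ distance between the data and this summary.

Anagnostopoulos, Dasgupta, and Kumar [3] showed that clustering the two sides separately gives a constant-factor approximation for every $p$. For the Frobenius norm and fixed $k,\ell$, their factor is $\sqrt2+\varepsilon$. Their hardness theorem needs $p\in\{1,2\}$ and a number of column clusters that grows polynomially, so it sets no limit on what is possible for fixed $k,\ell$. They conjectured that this case is also hard, even for $k=\ell=2$. They also asked for hardness under other norms and for approximation schemes.

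**Main contributions.** Fix $k,\ell\ge2$ and a rational $p\ge1$. We show that $(k,\ell)$-co-clustering is NP-hard. For $k=\ell=2$ this holds even for 0/1 matrices.

Our main result is quantitative. Under ETH, a $(1+\varepsilon)$-approximation cannot be computed in time $N^{O(\varepsilon^{-\gamma'})}$ for any $\gamma'<\gamma(p)$ (Theorem 4.1). A deterministic scheme attains the exponent $\gamma(p)$, with no assumption on the cluster sizes or the range of the entries (Theorem 3.1).

| $p$ | $1$ | $3/2$ | $2$ | $3$ | $4$ |
|---|---|---|---|---|---|
| $\gamma(p)$ | $2$ | $4/3$ | $1$ | $9/4$ | $10/3$ |

In this sense the Frobenius norm is the unique easiest of these norms.

Both bounds come from one phenomenon. A hard instance needs many rows that are almost indifferent between two centers. Such rows pull on the center they join, so moving them together and then adjusting the centers tends to lower the cost. Near an optimum this limits how much indifference there can be, and the algorithm exploits the limit. The reduction builds matrices that reach it.

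**Related work.** Separate clustering of the two sides was also analyzed by Puolamäki et al. [16] and Jegelka et al. [11]. The closest hardness results concern variants of the problem. Wulff et al. [18] proved NP-hardness for binary matrices under $\ell_1$ when entries may be missing, and gave a randomized approximation scheme in their model. For the maximum norm, Bulteau et al. [7] proved that the $(3,3)$ case is NP-hard and the $(2,2)$ case is polynomial.

For $p=1$, binary $(2,2)$-co-clustering is close to the Gale–Berlekamp game. NP-hardness in this one case can also be deduced from Roth and Viswanathan [17]. Karpinski and Schudy [12] gave a scheme for that game whose running time is exponential in $\varepsilon^{-2}$. Ban et al. [5] obtained nearly the same dependence for binary low-rank approximation, along with an ETH lower bound that leaves the power of $1/\varepsilon$ undetermined.

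Several of our tools are borrowed. Guessing the labels of a sample goes back to Arora et al. [4], and using a margin condition to improve a sampling rate is familiar in statistics [14]. Alon and Naor [2] encode Max-Cut by a signed incidence matrix. Random signs pass from $\ell_2$ to $\ell_1$ in the reduction of Briët et al. [6], and Hadamard blocks simulate neutral entries in [17] and [9]. The ingredients specific to this paper are Lemmas 3.2, 3.3, and 4.5, which produce the exponent.

## 2 Preliminaries and problem definition

The input is a rational matrix $A=(a_{ij})$ of size $m\times n$ and bit length $N$. After scaling we take its entries to be integers. A solution consists of labelings $\sigma:[m]\to[k]$ and $\tau:[n]\to[\ell]$ and a matrix of centers $M\in\mathbb R^{k\times\ell}$. With $\psi(x)=|x|^p$, put
$$\operatorname{cost}(\sigma,\tau,M)=\sum_{i,j}\psi\big(a_{ij}-M_{\sigma(i)\tau(j)}\big),$$
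and let $\mathrm{OPT}$ be the minimum cost.

The objective in [3] is the $p$th root of the cost. This changes $\varepsilon$ only by a constant factor. We allow empty clusters, since splitting a cluster never increases the cost.

Throughout, $p,k,\ell$ are fixed and $p$ is rational. The letters $c,C$ denote positive constants that may depend on these parameters and may change from line to line. For $p>1$ define
$$\alpha=\max(p,2),\qquad \beta=\min(p,2),\qquad \kappa=\frac{(\alpha-1)\beta}{\beta-1}.$$
Then $\kappa\ge\alpha$ and $\gamma:=\gamma(p)=\alpha(1-1/\kappa)$. For $p=1$ put $\alpha=2$.

For $p>1$ we use the elementary estimate
$$|\psi'(x+y)-\psi'(x)|\le\begin{cases}C|y|^{p-1},&p\le2,\\ C\big(|y|^{p-1}+|x|^{p-2}|y|\big),&p>2.\end{cases}\tag{2.1}$$
The next lemma is the standard uniform convexity and smoothness of $\ell_p$.

**Lemma 2.1.** *Let $p>1$, and let $v,w$ be vectors whose $\ell_p$ norms are bounded by a constant. Then*
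$$\tfrac12\big(\|v\|_p^p+\|w\|_p^p\big)-\big\|\tfrac{v+w}2\big\|_p^p\ \ge\ c\|v-w\|_p^\alpha,\tag{2.2}$$
$$\|v+w\|_p^p\ \le\ \|v\|_p^p+\sum_i\psi'(v_i)w_i+C\|w\|_p^\beta.\tag{2.3}$$

*Proof.* For $p\ge2$, (2.2) is Clarkson's inequality. For $p<2$, bounding $\psi''$ from below shows that the left side is at least $cU$, where $U=\sum_i(v_i-w_i)^2(|v_i|+|w_i|)^{p-2}$. Hölder's inequality gives
$$\|v-w\|_p^p\le U^{p/2}\Big(\sum_i(|v_i|+|w_i|)^p\Big)^{1-p/2}\le CU^{p/2}.$$
For (2.3), integrate (2.1). When $p>2$, also use $\sum_i|v_i|^{p-2}w_i^2\le\|v\|_p^{p-2}\|w\|_p^2$. □

We also need the inequality behind Maurey's empirical method [13, Chapter 9]. Fix $0<\theta<1$. If $X_1,\dots,X_q$ are independent copies of a random vector $X$ with $\|X\|_{1/\theta}\le R$, then
$$\mathbb E\Big\|\frac1q\sum_{h=1}^qX_h-\mathbb EX\Big\|_{1/\theta}\le C_\theta\,R\,q^{-\min(1/2,\,1-\theta)}.\tag{2.4}$$

## 3 Algorithm

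The algorithm alternates between rows and columns. To *guess* means to try all possibilities. Once cluster sizes $m_1,\dots,m_k$ and $n_1,\dots,n_\ell$ have been guessed, a labeling with these sizes is called *balanced*.

The basic step, `Respond`$(\sigma',q)$, uses a small sample to correct the errors of a row labeling $\sigma'$. It guesses at most $q$ triples $(i,s,\pi)$, where $i$ is a row, $s$ is a label, and $1/\pi$ is a power of two between $1$ and $4k^2m$. It returns a balanced $\tau'$ minimizing
$$\operatorname{cost}(\sigma',\tau',M)+\sum_{(i,s,\pi)}\frac1{q\pi}\sum_j\Big[\psi\big(a_{ij}-M_{s\tau'(j)}\big)-\psi\big(a_{ij}-M_{\sigma'(i)\tau'(j)}\big)\Big].\tag{3.1}$$
The step from a column labeling to a row labeling is symmetric.

> **Algorithm 1:** `Alternate`$(A,k,\ell,\varepsilon)$, where $\varepsilon$ is a power of $1/2$
>
> 1. Guess $M$ from the grid of Section 3.1. Guess the cluster sizes and a column $j_t$ for each nonempty column cluster $t$.
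> 2. Find a balanced $\sigma'$ minimizing $\sum_{i,t}n_t\,\psi(a_{ij_t}-M_{\sigma'(i)t})$.
> 3. For $\lambda=1,\frac12,\frac14,\dots,\varepsilon$, put $q=\lceil C_0\lambda^{-\gamma}\rceil$. Set $\tau'\leftarrow$ `Respond`$(\sigma',q)$ and then $\sigma'\leftarrow$ `Respond`$(\tau',q)$.
> 4. Give each column its best label with respect to $\sigma'$ and $M$.
> 5. **Return** the cheapest solution over all guesses.

**Theorem 3.1.** *Fix $k,\ell$ and a rational $p\ge1$. For a sufficiently large constant $C_0$, Algorithm 1 finds a solution of cost $(1+O(\varepsilon))\mathrm{OPT}$ in time $N^{O(\varepsilon^{-\gamma(p)})}$.*

We have $\mathrm{OPT}=0$ exactly when $A$ has at most $k$ distinct rows and at most $\ell$ distinct columns, and we solve this case directly. Otherwise $\mathrm{OPT}\ge2^{1-p}$.

The minimizations in steps 2 and 3 are transportation problems. Evaluating their coefficients to polynomially many bits solves them in polynomial time with additive error at most $\varepsilon\,\mathrm{OPT}$. The same precision suffices in steps 4 and 5.

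### 3.1 A reference solution

Let $\sigma,\tau$ be the labelings of an optimal solution. Guess a power of two $B$ with $B\le\mathrm{OPT}^{1/p}<2B$. The optimal center of a nonempty block lies within $2B$ of an entry of $A$. Round its offset from that entry to a multiple of $c\varepsilon B/(mn)$. This gives a grid of $(N/\varepsilon)^{O(1)}$ matrices. By the triangle inequality, one of them satisfies $\operatorname{cost}(\sigma,\tau,M)\le(1+\varepsilon)\mathrm{OPT}$.

Fix this $M$ and the cluster sizes of $\sigma,\tau$. For the analysis, rescale so that
$$\operatorname{cost}(\sigma,\tau,M)=1,\qquad 1-\varepsilon\le\mathrm{OPT}\le1.$$
The *regret* of a row labeling is
$$\operatorname{reg}(\sigma')=\operatorname{cost}(\sigma',\tau,M)-\mathrm{OPT}.$$
Call $\sigma'$ *admissible* if it is balanced and $\operatorname{cost}(\sigma',\tau,M)\le4^p$. For column labelings, define both notions using $\operatorname{cost}(\sigma,\tau',M)$.

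Step 2 gives an admissible labeling when each $j_t$ is the cheapest column of cluster $t$. Indeed, the matrix $(a_{ij_{\tau(j)}})$ is then within $\ell_p$ distance $1$ of $(M_{\sigma(i)\tau(j)})$. By the choice of $\sigma'$, it is within distance $2$ of $(M_{\sigma'(i)\tau(j)})$. So $A$ is within distance $4$ of the latter matrix.

### 3.2 A margin inequality

Let $\sigma'$ be balanced. Its *error sets* are the nonempty sets
$$S=\{i:\sigma(i)=s,\ \sigma'(i)=s'\},\qquad s\ne s'.$$
For such a set put $d_j=M_{s'\tau(j)}-M_{s\tau(j)}$, and define
$$\eta_S=\frac{|S|}{\min(m_s,m_{s'})},\qquad Y_S=|S|^{1/p}\|d\|_p.$$
Balance and the triangle inequality give
$$\eta_S\le1,\qquad Y_S\le1+\operatorname{cost}(\sigma',\tau,M)^{1/p}.\tag{3.2}$$
The same definitions and bounds apply to the error sets $T$ of a balanced column labeling.

**Lemma 3.2.** *Let $p>1$ and let $\sigma'$ be admissible. Every error set $S$ satisfies*
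$$\eta_S^{1/p}\,Y_S\le C\big(\operatorname{reg}(\sigma')+\varepsilon\big)^{1/\kappa}.$$

*Proof.* Put $\Lambda=\operatorname{reg}(\sigma')+\varepsilon$, which is at most a constant. We may assume $d\ne0$. For a set $I$ of rows let
$$f_I(z)=\sum_{i\in I}\sum_j\psi\big(a_{ij}-M_{s\tau(j)}-zd_j\big).$$
Thus $z=0$ corresponds to center $s$, and $z=1$ to center $s'$.

Let $\sigma_S$ be obtained from $\sigma$ by moving only $S$ to $s'$. The cost changes caused by the different error sets add up, and each is at least $-\varepsilon$. Hence both $\sigma$ and $\sigma_S$ have regret at most $k^2\Lambda$, and $|f_S(1)-f_S(0)|\le k^2\Lambda$. By (2.2) and convexity, for either $z_0\in\{0,1\}$,
$$cY_S^\alpha-k^2\Lambda\ \le\ f_S(z_0)-f_S(\tfrac12)\ \le\ \tfrac12|f_S'(z_0)|.\tag{3.3}$$

Choose $z_0$ to correspond to the smaller of the clusters $s,s'$. Under $\sigma$ and $\sigma_S$, this cluster equals $I$ and $I\cup S$ in some order, where $I\cap S=\emptyset$ and $|I\cup S|\le2\min(m_s,m_{s'})$.

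Let $f$ be $f_I$ or $f_{I\cup S}$. Changing one row of $M$ cannot bring the cost below $\mathrm{OPT}$, so $f(z)\ge f(z_0)-k^2\Lambda$ for every $z$. Put
$$H=\min(m_s,m_{s'})^{1/p}\|d\|_p=\eta_S^{-1/p}Y_S.$$
Move $z$ from $z_0$ by $\Lambda^{1/\beta}/H$ in the direction of descent. By (2.3),
$$-k^2\Lambda\le-|f'(z_0)|\,\Lambda^{1/\beta}/H+C\Lambda.$$
Hence $|f'(z_0)|\le CH\Lambda^{1-1/\beta}$. Since $f_S=f_{I\cup S}-f_I$, inequality (3.3) gives
$$Y_S^\alpha\le C\Lambda+C\eta_S^{-1/p}Y_S\Lambda^{1-1/\beta}.$$

If the first term on the right is the larger, then $Y_S\le C\Lambda^{1/\alpha}\le C\Lambda^{1/\kappa}$. Otherwise
$$(\eta_S^{1/p}Y_S)^{\alpha-1}\le\eta_S^{1/p}Y_S^{\alpha-1}\le C\Lambda^{1-1/\beta}.$$
The claim follows in both cases. □

### 3.3 Reducing the regret

**Lemma 3.3.** *Let $\sigma'$ be admissible, $\varepsilon\le\lambda\le1$, and $q=\lceil C_0\lambda^{-\gamma}\rceil$. For some guess, `Respond`$(\sigma',q)$ returns an admissible $\tau'$ with*
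$$\operatorname{reg}(\tau')\le\tfrac14\operatorname{reg}(\sigma')+C\lambda.$$

*Proof.* We show that a random guess works with positive probability.

**The sample.** Let $r_{ij}=a_{ij}-M_{\sigma(i)\tau(j)}$ and $\rho_i=\sum_j|r_{ij}|^p$, so that $\sum_i\rho_i=1$. For $i$ in an error set $S$, let $\pi_i$ be the largest power of $1/2$ not exceeding $(\rho_i+1/|S|)/(k^2+1)$. These numbers sum to at most $1$.

Make $q$ independent draws. Each gives the triple $(i,\sigma(i),\pi_i)$ with probability $\pi_i$, and gives nothing with the remaining probability. Let $w_i$ be the number of draws of row $i$ divided by $q\pi_i$.

Fix $0<\theta<1$ and an array $g$ with $|g_{ij}|\le|r_{ij}|^{p\theta}$. For $i\in S$, the weighted AM–GM inequality gives
$$\|g_{i\star}\|_{1/\theta}/\pi_i\le\rho_i^\theta/\pi_i\le C|S|^{1-\theta}.$$
Apply (2.4), then Markov's inequality, then Hölder's inequality. With any prescribed constant probability below $1$, the following holds *simultaneously for all column sets $T$*:
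$$\sum_{j\in T}\Big|\sum_{i\in S}(w_i-1)g_{ij}\Big|\le Cq^{-\min(1/2,\,1-\theta)}(|S||T|)^{1-\theta}.\tag{3.4}$$
For the constant array $g\equiv1$, the same bound holds with $\theta=0$, by Chebyshev's inequality. Below we use a constant number of arrays, none of which depends on the sample. Fix a sample for which (3.4) holds for all of them.

**The estimation error.** The objective (3.1) equals
$$\operatorname{cost}(\sigma,\tau',M)+\sum_{i:\,\sigma'(i)\neq\sigma(i)}(w_i-1)\sum_j\Big[\psi\big(a_{ij}-M_{\sigma(i)\tau'(j)}\big)-\psi\big(a_{ij}-M_{\sigma'(i)\tau'(j)}\big)\Big].$$
Comparing the returned $\tau'$ with the feasible labeling $\tau$ gives
$$\operatorname{cost}(\sigma,\tau',M)\le1+\varepsilon+\sum_{S,T}E_{ST},\qquad E_{ST}=\sum_{j\in T}\Big|\sum_{i\in S}(w_i-1)G(r_{ij})\Big|.\tag{3.5}$$
Here $S$ ranges over the error sets of $\sigma'$, with labels $s,s'$, and $T$ over those of $\tau'$, with labels $t,t'$. The function $G$ depends only on these four labels:
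$$G(r)=\psi(r)-\psi(r+M_{st}-M_{s't})-\psi(r+M_{st}-M_{st'})+\psi(r+M_{st}-M_{s't'}).$$
Put
$$\delta_{\rm row}=\max\big(|M_{st}-M_{s't}|,\,|M_{st'}-M_{s't'}|\big),\qquad \delta_{\rm col}=\max\big(|M_{st}-M_{st'}|,\,|M_{s't}-M_{s't'}|\big).$$
Let $\delta_-$ be the smaller of these and $\delta_+$ the larger.

Pair the four terms of $G$ by rows or by columns. This writes $G(r)$ as a signed sum of two integrals of $\psi'(r+v)\,dv$, over fixed subintervals of $[-2\delta_+,2\delta_+]$ of length at most $\delta_-$. It follows that $|G(0)|\le C\delta_-\delta_+^{p-1}$ and
$$|G(r)-G(0)|\le\begin{cases}C\sqrt{\delta_-|r|},&p=1,\\ C\delta_-|r|^{p-1},&1<p\le2,\\ C\delta_-\big(|r|^{p-1}+\delta_+^{p-2}|r|\big),&p>2.\end{cases}$$
The last two cases use (2.1). The first holds because, for $p=1$, the function $G$ is $4$-Lipschitz and $|G|\le2\delta_-$.

Split $G$ into $G(0)$ and at most two functions, each bounded by one displayed term. Apply (3.4) to the pieces, with $\theta=0$, $\frac12$, $1-\frac1p$, or $\frac1p$ as appropriate. With $x=\delta_-(|S||T|)^{1/p}$ and $y=\delta_+(|S||T|)^{1/p}$, we obtain
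$$E_{ST}\le\begin{cases}Cq^{-1/2}(x+\sqrt x),&p=1,\\ Cq^{-1/\alpha}\,x\,(1+y)^{p-1},&p>1.\end{cases}\tag{3.6}$$

**Using the margin.** We have $|T|=\eta_T\min(n_t,n_{t'})$, and similarly for $S$. Therefore
$$\delta_{\rm row}(|S||T|)^{1/p}\le\eta_T^{1/p}Y_S,\qquad \delta_{\rm col}(|S||T|)^{1/p}\le\eta_S^{1/p}Y_T.\tag{3.7}$$
Let $Z=\operatorname{cost}(\sigma,\tau',M)$. By (3.2), $x\le5$ and $y\le5+Z^{1/p}$. So (3.5) and (3.6) give $Z\le2+Cq^{-1/\alpha}(1+Z)$. For large $C_0$ this forces $Z\le3$. Thus $\tau'$ is admissible and $y\le C$.

For $p=1$ we conclude that $\operatorname{reg}(\tau')\le2\varepsilon+Cq^{-1/2}\le C\lambda$.

For $p>1$, use the first inequality of (3.7) if $\eta_T\le\eta_S$, and the second otherwise. Lemma 3.2 and its version for columns give
$$x\le\max\big(\eta_S^{1/p}Y_S,\ \eta_T^{1/p}Y_T\big)\le C\Lambda^{1/\kappa},\qquad \Lambda=\varepsilon+\operatorname{reg}(\sigma')+\operatorname{reg}(\tau').$$
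Since $q^{-1/\alpha}\le\lambda^{1-1/\kappa}$, Young's inequality gives
$$\operatorname{reg}(\tau')\le2\varepsilon+C\lambda^{1-1/\kappa}\Lambda^{1/\kappa}\le C\lambda+\Lambda/5.$$
Rearranging proves the lemma. □

*Proof of Theorem 3.1.* Follow the guesses supplied by Section 3.1 and by Lemma 3.3, applied to $A$ and to its transpose. By induction, the regret after round $\lambda$ is $O(\lambda)$. Step 4 therefore gives cost at most $\mathrm{OPT}+O(\varepsilon)$ in our normalization.

The sample sizes grow geometrically, so their sum is $O(\varepsilon^{-\gamma})$. Each triple has $N^{O(1)}$ possible values, which gives the running time. □

## 4 Hardness of the objective function

ETH states that, for some $c>0$, 3-SAT on $v$ variables cannot be solved in deterministic time $O(2^{cv})$. By sparsification, it also excludes time $2^{o(s)}$ for formulas with $s$ clauses [10].

**Theorem 4.1.** *Fix $k,\ell\ge2$ and a rational $p\ge1$.*

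1. *The $(k,\ell)$-co-clustering problem under $\ell_p$ is NP-hard, and it has no fully polynomial approximation scheme unless $\mathrm P=\mathrm{NP}$. For $k=\ell=2$ this holds for 0/1 matrices.*
2. *Assume ETH and let $0<\gamma'<\gamma(p)$. No algorithm, given $A$ and $\varepsilon\in(0,1)$, finds a $(1+\varepsilon)$-approximation in time $N^{O(\varepsilon^{-\gamma'})}$. For $p=1$ and $k=\ell=2$ this holds for 0/1 matrices.*

We start from Dinur's PCP of nearly linear size, combined with the standard linear-size gap reductions to bounded-degree Max-Cut.

**Theorem 4.2** ([8, 15])**.** *There are constants $D$ and $\delta\in(0,1)$ and a polynomial-time reduction with the following properties. It maps a 3-CNF formula with $s$ clauses to an integer $W$ and a multigraph on $n\le s(\log s)^{O(1)}$ vertices, with all degrees in $[1,D]$. The maximum cut is at least $W$ if the formula is satisfiable, and at most $(1-\delta)W$ otherwise.*

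We take $D$ to be a power of two. We may assume that $n$ is large and that $n/4\le W\le Dn/2$, since other instances are easy to decide. Constants may now also depend on $D$ and $\delta$.

### 4.1 Encoding the graph

For an $m\times n$ matrix $K$ put
$$\Gamma(K)=\max_{x\in\{\pm1\}^m,\ y\in\{\pm1\}^n}\ \frac1{mn}\sum_{i,j}K_{ij}x_iy_j.$$
For an oriented edge $e$, let $b_{ej}$ be $1$ if $j$ is its head, $-1$ if $j$ is its tail, and $0$ otherwise. We use two matrices whose columns are the vertices. Each comes with parameters $h$ and $u$.

- The *sparse* matrix has a row for each orientation of each edge, with $K_{ej}=h^{p-1}b_{ej}$. Here $h=\lceil n^{1/p}\rceil$ and $u=n^{-1/p}$.
- The *flat* matrix uses one orientation of each edge and a sample space of $r$-wise independent uniform signs $g=(g_e)$, where $r\ge2$ is a large constant. Such a space can be constructed in polynomial time [1]. There is a row for each sample point, with $K_{gj}=\frac1D\sum_eg_eb_{ej}\in[-1,1]$. Here $h=1$ and $u=n^{-1/2}$.

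**Lemma 4.3.** *Both matrices have zero row and column sums. For all row sets $I$ and column sets $J$,*
$$\frac1{mn}\Big|\sum_{I\times J}K_{ij}\Big|\le Cu\sqrt{\frac{|I||J|}{mn}}.\tag{4.1}$$
*For each matrix there is an explicit $\Gamma_1=\Theta(u)$ such that $\Gamma(K)\ge\Gamma_1$ in the satisfiable case and $\Gamma(K)\le(1-\delta/4)\Gamma_1$ otherwise.*

*Proof.* The sums vanish by construction.

Let $\operatorname{cut}(J)\le D|J|$ be the number of edges leaving $J$. The mean of $(\sum_{j\in J}K_{ij})^2$ over the rows is $h^{2p-2}\operatorname{cut}(J)/|E|$ in the sparse case and $\operatorname{cut}(J)/D^2$ in the flat case. Cauchy–Schwarz gives (4.1).

In the sparse case, $\Gamma(K)$ is exactly $2h^{p-1}/(n|E|)$ times the maximum cut.

In the flat case, $\sum_jK_{gj}y_j$ is $2/D$ times a sum of $f$ signs that are $r$-wise independent, where $f$ is the size of the cut $y$. We claim that, once $r$ and $f$ exceed suitable constants, the expected absolute value of such a sum is $(1\pm\delta/10)\sqrt{2f/\pi}$.

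If not, there is a sequence of counterexamples with $r,f\to\infty$. After division by $\sqrt f$, all their moments converge to those of a standard Gaussian. They therefore converge to it in distribution. Their second moments are bounded, so their first absolute moments converge too, a contradiction.

Cuts of bounded size contribute only $O(1/n)$ to $\Gamma(K)$. So we can take $\Gamma_1=\frac2{Dn}(1-\delta/10)\sqrt{2W/\pi}$. □

### 4.2 Cells with several values

A *list matrix* has in each cell a list of $L$ rational numbers from $[-h,h]$, where $L\ge2$ is a power of two. The cost of a cell at center $z$ is the average of $\psi(a-z)$ over the values $a$ in its list. We describe a list by a random variable with the same distribution. For both ordinary and list matrices, optimal centers can be taken in $[-h,h]$.

**Lemma 4.4.** *Let $\mathcal A$ be a list matrix with $P$ cells, and let $Q=L^d$ for an integer $d\geq1$. Each cell can be replaced by an explicit $Q\times Q$ block of values from its list so that the resulting matrix $A$ satisfies, for $(2,2)$-co-clustering,*
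$$\big|Q^{-2}\,\mathrm{OPT}(A)-\mathrm{OPT}(\mathcal A)\big|\le4PL(2h)^pQ^{-1/2}.$$

*Proof.* Index each list by the field $\mathbb F_L$, and the rows and columns of each block by $\mathbb F_L^d$. In position $(v,w)$ put the value with index $\langle v,w\rangle$.

Applying a nontrivial additive character to $\langle v,w\rangle$ gives a Hadamard matrix, which has operator norm $\sqrt Q$. By Fourier expansion, each index therefore occurs $|V||V'|/L\pm Q^{3/2}$ times in any rectangle $V\times V'$.

A co-clustering of $A$ cuts each block into four rectangles. Label each row and column of $\mathcal A$ like an independently chosen random copy of it in $A$. Up to the stated error, the cost on $A$ divided by $Q^2$ equals the expected cost of this labeling, which is at least $\mathrm{OPT}(\mathcal A)$. For the other direction, copy an optimal labeling of $\mathcal A$ to $A$. □

Our list matrices will have $P,L,h\le n^{O(1)}$. A polynomially large $Q$ then makes this error smaller than any prescribed inverse polynomial.

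Let $X(\mu)$ denote a random sign with mean $\mu$. Its cost at $z$ is $1+\nu(z)-\mu\chi(z)$, where
$$\nu(z)=\frac{\psi(1+z)+\psi(1-z)}2-1,\qquad \chi(z)=\frac{\psi(1+z)-\psi(1-z)}2.$$
For $p>1$ we use the following facts.

- The function $\chi$ is odd, and $p/2\le\chi'\le C$ on $[-1,1]$.
- The function $\nu$ is even and convex, $\nu(0)=0$, and $\nu'(z)\le Cz$ on $[0,\frac12]$.
- For $|\mu|\le\frac12$ we have $(\nu-\mu\chi)''\ge p(p-1)/4$ on $(-1,1)$, because one of $(1\pm z)^{p-2}$ is at least $1$.
- For $p\ge2$ and all $z$, we have $\nu(z)\ge(1+z^2)^{p/2}-1\ge z^2$.

### 4.3 Pinning the centers

We want the four centers to form a checkerboard with values $\pm\Delta$. The graph then changes the cost per cell by about $\Delta u$, so $\Delta$ should be as large as possible. We hold the centers in place with additional rows and columns.

Take $m$ *core* rows and $n$ *core* columns, indexed like those of $K$. Add $\omega m$ *anchor* rows and $\omega n$ *anchor* columns, where $\omega$ is a large even constant. On each side, half the anchors have sign $+1$ and half have sign $-1$. A cell is an *anchor cell* if its row and column are both anchors, a *core cell* if neither is, and a *mixed cell* otherwise.

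In the next lemma $\alpha\ge2\ge\beta>1$ may be any fixed exponents, and $\kappa=(\alpha-1)\beta/(\beta-1)\ge\alpha$. The constants $c,C$ do not depend on $\omega$.

**Lemma 4.5.** *Let $K$ satisfy (4.1), and suppose that*
$$0<\Delta\le\tfrac12,\qquad cu/\sqrt\omega\le\Delta^{\kappa-1}\le Cu/\sqrt\omega.\tag{4.2}$$
*Suppose that, after subtracting a constant from each cell, the costs at $z\in[-h,h]$ are as follows.*

- *An anchor cell with signs $s,t$ costs $F(stz)$, where $F(\Delta)=0$ and $F(z)\ge c|z-\Delta|^\beta$.*
- *A mixed cell costs $\varphi(z)$, where $\varphi$ is even, convex and differentiable, with $\varphi(0)=0$, $\varphi(z)\ge c|z|^\alpha$, and $\varphi'(\Delta)\le C\Delta^{\alpha-1}$.*
- *Core cell $(i,j)$ costs $\varphi(z)-K_{ij}\xi(z)+R_{ij}(z)$. Here $\xi$ is odd and $C$-Lipschitz, with $\xi(\Delta)\ge c\Delta$. Each $R_{ij}$ is even and nonnegative, and the average of $R_{ij}(\Delta)$ is at most $C\Delta^2u^2$.*

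*If $\omega$ is large enough, the $(2,2)$-optimum $\Phi$ of these costs, divided by $mn$, satisfies*
$$-C\Delta u/\sqrt\omega\ \le\ \Phi-\big[(2\omega+1)\varphi(\Delta)-\xi(\Delta)\Gamma(K)\big]\ \le\ C\Delta^2u^2.$$

*Proof.* For the upper bound, use the labels $\pm1$ and the centers $M_{st}=\Delta st$. Label the anchors by their signs and the core by vectors attaining $\Gamma(K)$.

For the lower bound, take an optimal solution. Identical rows have a common best label, and so do identical columns. We may therefore assume that anchors of the same sign on the same side share a label. There are two cases.

**Opposite anchors share a label on some side.** The anchor cells can then be paired so that each pair costs $F(z)+F(-z)\ge c\Delta^\beta$ for some $z$. They contribute at least $c\omega^2\Delta^\beta$ to $\Phi$. Mixed cells contribute a nonnegative amount.

Consider a block with center $z$ that covers a fraction $f$ of the core, and put $v=f^{1/\alpha}|z|$. By (4.1), its core cells contribute at least
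$$cf|z|^\alpha-Cu\sqrt f\,|z|\ \ge\ cv^\alpha-Cuv\ \ge\ -Cu^{\alpha/(\alpha-1)}\ \ge\ -C\omega\Delta^\alpha.$$
The last step uses $u\le C\sqrt\omega\,\Delta^{\alpha-1}$, which follows from (4.2).

So $\Phi\ge c\omega^2\Delta^\beta-C\omega\Delta^\alpha$. We have $\varphi(\Delta)\le C\Delta^\alpha$ and $\Delta^\alpha\le\Delta^\beta$. For large $\omega$ it follows that $\Phi\ge(2\omega+1)\varphi(\Delta)$, which suffices because $\Gamma(K)\ge0$.

**Opposite anchors are separated on both sides.** Name each cluster by the sign of its anchors, and put $\zeta=\max_{s,t}|M_{st}-\Delta st|$.

The anchor cells contribute at least $c\omega^2\zeta^\beta\ge c(\omega\zeta)^\beta$. By convexity, $\varphi(M_{st})\ge\varphi(\Delta)-C\Delta^{\alpha-1}\zeta$. Since $|\xi(M_{st})-st\,\xi(\Delta)|\le C\zeta$, inequality (4.1) shows that the terms involving $K$ contribute at least $-\xi(\Delta)\Gamma(K)-Cu\zeta$.

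Using $u\le C\omega\Delta^{\alpha-1}$ and minimizing over $\omega\zeta$, we get
$$\Phi-\big[(2\omega+1)\varphi(\Delta)-\xi(\Delta)\Gamma(K)\big]\ \ge\ c(\omega\zeta)^\beta-C\Delta^{\alpha-1}\omega\zeta\ \ge\ -C\Delta^\kappa.$$
By (4.2), $\Delta^\kappa\le C\Delta u/\sqrt\omega$. □

### 4.4 The reduction

*Proof of Theorem 4.1.* We first treat $k=\ell=2$.

**The case $p=1$.** Take the flat matrix and no anchors, and put $X(K_{ij})$ in cell $(i,j)$. Its cost at $z\in[-1,1]$ is $1-K_{ij}z$.

With labels $s,t\in\{\pm1\}$, the centers can be written as $M_{st}=c_0+c_1s+c_2t+c_3st$, where $|c_3|\le1$. The first three terms have no effect, because $K$ has zero row and column sums. The optimum divided by $mn$ is therefore $1-\Gamma(K)$.

Lemmas 4.3 and 4.4 give a $\pm1$ matrix of polynomial size, with a relative gap of $\Omega(n^{-1/2})=\Omega(n^{-1/\gamma(1)})$ between the satisfiable and unsatisfiable cases.

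**The case $p>1$.** Displacing a center by a small amount $z$ costs $|z|^p$ on an exact value and about $z^2$ on a noisy one. We give the anchor cells the larger of these two costs and the other cells the smaller. The choice reverses at $p=2$, which leads to constructions I and II. Construction III uses only the values $\pm1$.

| | I: $1<p\le2$ | II: $p>2$ | III: any $p>1$ |
|---|---|---|---|
| $(\alpha,\beta)$ | $(2,p)$ | $(p,2)$ | $(2,2)$ |
| matrix $K$ | flat | sparse | flat |
| anchor cell | $\Delta st$ | $\Delta st+X(0)$ | $X(\mu st)$ |
| mixed cell | $X(0)$ | $0$ | $X(0)$ |
| core cell | $X(K_{ij})$ | $hb_{ij}$ | $X(K_{ij})$ |
| $F(z)$ | $\psi(z-\Delta)$ | $\nu(z-\Delta)$ | $(\nu-\mu\chi)(z)-(\nu-\mu\chi)(\Delta)$ |
| $\varphi$ | $\nu$ | $\psi$ | $\nu$ |

In I and II, choose $\Delta$ to be a power of $1/2$ satisfying (4.2).

In III, choose $\mu$ to be a power of $1/2$ of order $u/\sqrt\omega$, and let $\Delta$ minimize $\nu-\mu\chi$. Then $\big(\frac{1+\Delta}{1-\Delta}\big)^{p-1}=\frac{1+\mu}{1-\mu}$. So $\Delta=\Theta(\mu)$, and (4.2) holds with $\kappa=2$.

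In all three constructions $u=n^{-1/\alpha}$ and $\xi(z)=h\chi(z/h)$. All values lie in $[-h,h]$. All values and probabilities are dyadic rationals with polynomially bounded denominators.

The conditions on $F$, $\varphi$, and $\xi$ follow from the facts in Section 4.2. In I and III we have $R_{ij}=0$. In II, subtracting $|b_{ij}|h^p$ from the core cell leaves the required form with
$$R_{ij}(z)=|b_{ij}|\big(h^p\nu(z/h)-|z|^p\big).$$
This is nonnegative, because $\nu(w)\ge w^2\ge|w|^p$ for $|w|\le1$. A fraction $2/n$ of the $b_{ij}$ are nonzero, so the average of $R_{ij}(\Delta)$ is at most $Ch^{p-2}\Delta^2/n\le C\Delta^2u^2$.

Thus Lemma 4.5 applies. By Lemma 4.3, the term $\xi(\Delta)\Gamma(K)$ differs by at least $c\Delta u$ between the satisfiable and unsatisfiable cases. Fix $\omega$ large, then take $n$ large, and then take $Q$ polynomially large. The errors in Lemmas 4.4 and 4.5 then use up at most half of this difference.

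With the subtracted constants restored, the optimum of the list matrix is $O(mn)$. The relative gap is therefore
$$\Omega(\Delta u)=\Omega\big(u^{\kappa/(\kappa-1)}\big)=\Omega\big(n^{-1/(\alpha(1-1/\kappa))}\big).$$
This is $\Omega(n^{-1/\gamma(p)})$ in I and II, and $\Omega(1/n)$ in III.

**More clusters.** We pad as in [3]. Suppose the entries of $A$ lie in $[-H,H]$. Append a constant row of value $B$, where $B>H$ and $((B-H)/2)^p>\sum_{i,j}|a_{ij}|^p$.

If this row shares a cluster with an old row, the cost exceeds the old optimum. If it is alone, it costs nothing. So the new $(k+1,\ell)$-optimum equals the old $(k,\ell)$-optimum. Repeating this for rows and columns reaches any fixed $k,\ell\ge2$.

**Conclusion.** The thresholds separating the two cases can be computed to any inverse-polynomial accuracy in polynomial time. So can the cost of a given pair of partitions, by one-dimensional convex minimization in each block. Hence a $(1+\varepsilon)$-approximation with $\varepsilon=cn^{-1/\gamma(p)}$ decides the formula, on an input of length $N=n^{O(1)}$.

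This proves part 1. For its binary version, use the construction for $p=1$, or construction III with $\varepsilon=c/n$, and map $\pm1$ affinely to $0/1$.

An algorithm as in part 2 would decide the formula in time
$$\exp\big(O(n^{\gamma'/\gamma(p)}\log n)\big)=2^{o(s)},$$
contradicting ETH. □

## 5 Discussion and future work

For fixed $k,\ell\ge2$ and rational $p\ge1$, co-clustering is NP-hard, and under ETH its accuracy exponent is exactly $\gamma(p)$. The condition $k,\ell\ge2$ is needed. If one side has a single cluster, then trying the grid of Section 3.1 and labeling the other side optimally is a fully polynomial scheme. Finiteness of $p$ also matters: $\gamma(p)$ grows without bound, yet the $(2,2)$ problem under the maximum norm is polynomial [7].

Our lower bound also excludes time $2^{O(\varepsilon^{-\gamma'})}N^{O(1)}$ for $\gamma'<\gamma(p)$, under ETH. Our algorithm, however, has $N$ in the base. We do not know whether time $2^{\widetilde O(\varepsilon^{-\gamma(p)})}N^{O(1)}$ is possible.

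For 0/1 matrices with $k=\ell=2$, our results determine the exponent under ETH at $p=1$ and $p=2$. For other $p$, construction III and Theorem 3.1 only place it between $1$ and $\gamma(p)$. The best dependence on $k$ and $\ell$ also remains to be determined.
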